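\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\rdd}{\mathbb{R}^{d}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\tD}{\widetilde{\mathrm{D}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\HD}{HD}
\DeclareMathOperator{\IRW}{IRW}
\DeclareMathOperator{\SMD}{SD}
\DeclareMathOperator{\PD}{PD}
\DeclareMathOperator{\iqr}{IQR}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{mech}{Mechanism}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}

\title{Jointly private sample depth values and their minimax rate}
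\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the private estimation of the vector of depth values of the sample points, on which much of depth-based inference rests.
Existing mechanisms add noise which exceeds the sampling error.
We show that this can be avoided under joint differential privacy, in which each individual receives their own depth value and is protected against all of the others together.
For halfspace, simplicial and integrated rank-weighted depth, all $n$ values can be estimated with maximum error $n^{-1/2-1/(2d)}$, up to logarithmic factors.
This holds for every dataset in $\rdd$, with no assumption on range, precision or distribution, a setting in which the depth function itself cannot be published privately.
An analogous bound holds for projection depth.
We prove that the exponent is optimal for halfspace depth when $d\geq 3$.
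We also show that $\delta>0$ is necessary: under pure joint privacy, the minimax error for halfspace depth is of order $e^{-\epsilon}$ however large $n$ is.
The upper bound comes from a general mechanism for answering private, nonlinear queries on an arbitrary sample space.
\end{abstract}
\begin{center}\small\textbf{\textit{Keywords---}} Joint differential privacy, Depth function, Minimax rate, Discrepancy\end{center}

\section{Introduction}
Many depth-based procedures, including rank tests, trimming and outlier detection, begin with the vector
$$\mathbf{D}(F_n)=(\D(X_1;F_n),\ldots,\D(X_n;F_n)),$$
which plays the role of the vector of ranks \citep[see, e.g.,][]{LS93}.
These procedures are attractive because they need no moments, no bounds on the data and, usually, no choice of coordinates.
One would like to privatize them without giving up any of these properties, and at a cost which is negligible next to the sampling error.

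\citet{RC21} showed that the depth of one fixed point can be privatized at negligible cost.
For $\mathbf{D}(F_n)$, their mechanism adds noise of constant order to each coordinate, whereas the sampling error is of order $n^{-1/2}$.
They argued that non-negligible noise is to be expected, because $\mathbf{D}(F_n)$ carries so much information about the population.
\citet{RJC22} make the same point, and caution that private sample depth values cannot simply be substituted into an inference procedure.

The amount of information about the population turns out not to be the obstacle.
The $i$th depth value describes the $i$th individual, and for that reason it cannot be made public.
Joint differential privacy \citep{KPRU14} removes this one obstacle: the $i$th record must be protected from anyone who sees the other $n-1$ values.
Values which are private in this sense can be passed to any differentially private procedure, and the result can be published.
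We determine how accurate they can be.
Our contributions are the following.
\begin{itemize}
\item We give jointly private mechanisms for halfspace, simplicial and integrated rank-weighted (IRW) depth whose maximum error is $n^{-(d+1)/(2d)}$, up to logarithmic factors, on every dataset in $\rdd$ (Theorem~\ref{thm:main}).
Privacy is therefore asymptotically free for the whole vector, under every population distribution.
We also treat projection depth, whose global sensitivity does not tend to zero.
The mechanisms are exactly affine invariant whenever the depth is.
\item We prove a lower bound with the same exponent for halfspace depth when $d\geq3$ (Theorem~\ref{thm:lower}).
\item We show that under pure joint privacy the limiting minimax error for halfspace depth is of order $e^{-\epsilon}$ when $d\geq 2$ (Theorem~\ref{thm:pure}).
No fixed privacy budget permits consistency.
\item We prove the upper bound for general, nonlinear queries which are themselves private, under a local covering condition which does not involve the size of the sample space (Theorem~\ref{thm:general}).
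\end{itemize}

The closest earlier result is that of \citet{MN12}, who found the exponent $(d+1)/(2d)$ for halfspace counting.
In their problem the $n$ locations are public, only their weights are private, and the queries are public and linear.
\citet{NTU26} obtain related bounds for online queries on a finite universe.
Here the locations are private and range over a continuum, the queries are nonlinear, and the query points are the private records.
Private queries were studied by \citet{DNV12} and \citet{HRU13}.
The latter obtain error of order $n^{-1/2}$, up to logarithms, for linear queries on a finite universe.
In our problem, independent Gaussian noise gives joint privacy with standard deviation of order $\sqrt{\log(1/\delta)}/(\epsilon\sqrt n)$, which is still not negligible.
We know of no better previous bound for arbitrary data in $\rdd$, $d\geq2$.
Other work on private depth concerns a single deep point \citep{BMNS19,RJC22,RS23}.

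Most jointly private algorithms publish one private object, from which individuals compute their own answers; see \citet{ABSSU24} for examples in which this is suboptimal.
Publishing the depth function, or synthetic data, is not an option here.
Even for data on a line, a uniform approximation within $1/5$ would identify a point between the smallest and largest observations, and this cannot be done privately on an infinite domain when $\epsilon$ and $n^2\delta$ are small \citep{BNSV15}.

\section{Differential Privacy}
A dataset is a tuple $\bX=(X_1,\ldots,X_n)\in\mathcal{X}^n$, with $n\geq4$.
Its empirical measure is $F_{\bX}$, or simply $F_n$.
We write $d_H(\bX,\bY)$ for the number of positions in which two datasets differ.
The dimension $d\geq2$ is fixed, and $c,C$ denote positive constants which depend only on $d$ and may change from line to line.
Mechanisms are Markov kernels.

Two laws $Q,Q'$ are \emph{$(\epsilon,\delta)$-close} if $Q(B)\leq e^\epsilon Q'(B)+\delta$ and $Q'(B)\leq e^\epsilon Q(B)+\delta$ for all measurable $B$.
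A mechanism is $(\epsilon,\delta)$-differentially private if its laws are $(\epsilon,\delta)$-close on any two datasets at distance one \citep{DMNS06}.

\begin{definition}[\citealp{KPRU14}]
A mechanism with output $(\tD_1,\ldots,\tD_n)$ is $(\epsilon,\delta)$-jointly differentially private if, for every $i$ and any two datasets which differ only in position $i$, the two laws of $(\tD_j)_{j\neq i}$ are $(\epsilon,\delta)$-close.
The case $\delta=0$ is called pure.
\end{definition}

Some such relaxation is unavoidable.
If $X_2=\cdots=X_n$, the halfspace depth of $X_1$ is $1$ or $1/n$ according to whether $X_1=X_2$, so no differentially private mechanism can estimate it consistently.
On the other hand, the following standard observation shows that joint privacy suffices for inference.

\begin{lem}\label{lem:publish}
Suppose that $(\tD_i)$ is $(\epsilon,\delta)$-jointly differentially private, and that $\widetilde T$ is $(\epsilon',0)$-differentially private on datasets of $n$ pairs.
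Then $\widetilde T((X_1,\tD_1),\ldots,(X_n,\tD_n))$ is $(\epsilon+2\epsilon',e^{\epsilon'}\delta)$-differentially private as a function of $\bX$.
\end{lem}

We use advanced composition in the following form; see \citet{DRV10} and \citet[Corollary 3.21]{DR14}.

\begin{lem}\label{lem:comp}
Let $\epsilon\leq1$ and $\delta\leq1/2$.
Consider two random sequences of length $N$ such that, given any common past, the conditional laws of their next terms are $(\epsilon_0,0)$-close.
If $8N\epsilon_0^2\log(1/\delta)\leq\epsilon^2$, then the laws of the sequences are $(\epsilon,\delta)$-close.
\end{lem}

\section{Data Depth}
We consider the four depth functions studied by \citet{RC21}.
Let $\nu$ be the uniform distribution on the sphere $S^{d-1}$.

\begin{definition}[\citealp{T75,L90,RDL19}]
Halfspace, simplicial and IRW depth are given by
\begin{align*}
\HD(x;F)&=\inf_{u\in S^{d-1}}F\{z\colon u^\top z\leq u^\top x\},\\
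\SMD(x;F)&=F^{\otimes(d+1)}\{(z_0,\ldots,z_d)\colon x\in\conv(z_0,\ldots,z_d)\},\\
\IRW(x;F)&=\int\min\left(F\{z\colon u^\top z\leq u^\top x\},\,F\{z\colon u^\top z\geq u^\top x\}\right)d\nu(u).
\end{align*}
\end{definition}

The U-statistic version of sample simplicial depth differs from $\SMD(x;F_n)$ by at most $C/n$, so our results apply to both.
For the fourth depth, let $\xi_u(\alpha)$ be the midpoint of the interval of $\alpha$-quantiles of $u^\top X_1,\ldots,u^\top X_n$, and let $\iqr_u=\xi_u(3/4)-\xi_u(1/4)$.

\begin{definition}[\citealp{Z03}]
Projection depth, based on the median and the interquartile range, is
$$\PD(x;F_n)=\frac1{1+O(x)},\qquad O(x)=\sup_{u\in S^{d-1}}\frac{|u^\top x-\xi_u(1/2)|}{\iqr_u}.$$
\end{definition}

Changing one record changes the first three depths of a fixed point by at most $C/n$.
No such bound holds for projection depth, and its stability on a given dataset is measured by
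$$\omega(\Delta)=\sup_{u\in S^{d-1}}\ \max_{\alpha\in\{1/4,1/2,3/4\}}\frac{\xi_u(\alpha+\Delta)-\xi_u(\alpha-\Delta)}{\iqr_u}.$$
We set $\omega(\Delta)=\infty$ if $\Delta\geq1/4$ or if some $\iqr_u$ is zero.

\section{Jointly Private Data Depth}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\leq1$ and $0<\delta\leq1/2$, and for a sufficiently large constant $C$ let
$$\Delta_n=C(\log n)^{15}\left(\frac{\log(1/\delta)}{\epsilon^2n}\right)^{\frac{d+1}{2d}}.$$
For each of the four depth functions there is an $(\epsilon,\delta)$-jointly differentially private mechanism on $(\rdd)^n$, with values in $[0,1]^n$, such that for every dataset the following holds with probability at least $1-1/n$.
\begin{enumerate}
\item If $\D$ is $\HD$, $\SMD$ or $\IRW$, then $\max_i|\tD_i-\D(X_i;F_n)|\leq\Delta_n$.
\item If $\D$ is $\PD$, then $\max_i|\tD_i-\D(X_i;F_n)|\leq2\omega(\Delta_n)+1/n$.
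\end{enumerate}
For $\HD$, $\SMD$ and $\PD$, the law of the output is unchanged by invertible affine transformations of the data.
\end{theorem}

Since $(d+1)/(2d)>1/2$, the error is of smaller order than the sampling error in every fixed dimension.
Write $\widetilde{\mathbf D}=(\tD_i)_{i\leq n}$ and $\mathbf D(F)=(\D(X_i;F))_{i\leq n}$.

\begin{cor}\label{cor:free}
Let $\bX$ be a random sample from any distribution $F$ on $\rdd$, and suppose that
$$(\log n)^{30}\log(1/\delta_n)/\epsilon_n^2=o(n^{1/(d+1)}).$$
For $\HD$, $\SMD$ and $\IRW$,
\begin{equation}\label{eq:free}
\sqrt n\,\max_i|\tD_i-\D(X_i;F_n)|\stackrel{p}{\rightarrow}0,
\end{equation}
and $\|\widetilde{\mathbf D}-\mathbf D(F)\|_2=O_p(1)$.
For $\PD$, \eqref{eq:free} holds if the one-dimensional projections of $F$ have densities which are uniformly bounded away from $0$ and $\infty$ between their $1/8$ and $7/8$ quantiles.
\end{cor}

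The bound $O_p(1)$ is the one available without privacy, and may be compared with the bound $O_p(n^{1/2})$ of \citet{RC21} for a published vector.
By \eqref{eq:free}, a statistic which is Lipschitz in the maximum norm, uniformly in $n$, has the same $\sqrt n$-limiting distribution whether it is computed from $\widetilde{\mathbf D}$ or from $\mathbf D(F_n)$.
Examples are quantiles of the depth values and differences of mean depth between groups.
Note also that $\epsilon_n$ may tend to zero polynomially, and that $\delta_n$ may be as small as $\exp(-n^{c})$.

\section{Algorithms for Private Sample Depth Values}
We work in a more general setting.
Individual $j$ holds a record $X_j$ in an arbitrary space $\mathcal X$, and a private query $q_j$.
They want to know the sign of a real \emph{score} $\phi(q_j;\bX)$.
For depth, the query is a pair $(X_j,\theta_j)$ and the score is $\theta_j-\D(X_j;F_n)$, so that repeated questions locate the depth by bisection.

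\begin{condition}\label{cond}
There are $p>1$, $K\geq1$ and $L\geq1+\log(n+1)$ with the following properties, for all queries $q_1,\ldots,q_n$.
Write $\rho(\bY,\bY')=\max_j|\phi(q_j;\bY)-\phi(q_j;\bY')|$.
\begin{enumerate}
\item[(a)] $\rho(\bY,\bY')\leq K\,d_H(\bY,\bY')/n$ for all $\bY,\bY'\in\mathcal X^n$.
\item[(b)] For all $\bX$, $0\leq k\leq n$ and integers $m\geq1$, the ball $\{\bY\colon d_H(\bX,\bY)\leq k\}$ can be partitioned into at most $e^{Lm}$ classes of $\rho$-diameter at most $K(k/n)m^{-1/p}$.
\end{enumerate}
\end{condition}

Part (b) says that $k$ changed records can be summarized by $m$ weighted ones.
Throughout this section we use the parameters
\begin{gather*}
\bar S=2+\log_p\log_2n,\qquad M=72L\bar S,\qquad I=\lfloor\log_2n\rfloor+1,\\
\eta=\frac{\epsilon^2}{10^6\,25^{\bar S}(\log n)^3\log(1/\delta)},\qquad
\beta=2M^2\lceil\eta n\rceil^{1-1/p},\qquad \tau=\frac{4K\beta}{\eta n}.
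\end{gather*}
We assume that $\epsilon\leq1$, $\delta\leq1/2$ and $\eta n\geq1$.
Note that $25^{\bar S}$ is a constant times a power of $\log n$.

The basic step selects a small set of individuals, all of whom have high scores.
Each individual is told only whether they were selected.

\begin{mech}[Selection]\label{mech:select}
The inputs are the data $\bX$, a set $J\subset\{1,\ldots,n\}$ with its queries, and public numbers $l\geq1$ and $t\in[1,n]$.
Let $T=\lceil\eta t\rceil$.
For $\bY\in\mathcal X^n$ and $A\subset J$ with $|A|\leq T$, define
$$c_{\bY}(j)=\min\{1,\,(l-\phi(q_j;\bY)/\tau)_+\},\qquad c_{\bY}(A)=\max_{j\in A}c_{\bY}(j),\qquad \ell_{\bY}(A)=2c_{\bY}(A)-\frac{|A|}T,$$
with $c_{\bY}(\emptyset)=0$.
Let $\lambda_s=5^s\eta$, $b_0=MT$ and $b_{s+1}=M(b_s/\beta)^p$, and let $S$ be the first index with $b_S\leq\beta$.
Define probability mass functions on these sets $A$ by
\begin{align*}
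Q^0_{\bY}(A)&\propto\eta^{|A|}\exp(-2b_0c_{\bY}(A)),\\
Q^s_{\bY}(A)&\propto W^s_{\bY}(A)\exp(-b_s\ell_{\bY}(A)),\qquad\text{where}\quad W^s_{\bY}(A)=\sup_{\bY'\in\mathcal X^n}e^{-\lambda_sd_H(\bY,\bY')}Q^{s-1}_{\bY'}(A),
\end{align*}
for $1\leq s\leq S$.
The output is a random set drawn from $Q^S_{\bX}$.
\end{mech}

The queries stay fixed when $\bY$ varies.
The law $Q^0$ is accurate, but $b_0$ is in general far too large for privacy.
Each later law is an exponential mechanism \citep{MT07} whose prior is an envelope of the preceding one.
This envelope is that of \citet{F26}, who applies it once, to public linear queries on a finite universe; it has antecedents in \citet{BCSZ18} and \citet{AD20}.
Condition~\ref{cond} bounds the mass of the envelope, which allows $b_s$ to be lowered with almost no loss of accuracy.
The sequence $b_s$ falls doubly exponentially, so the constant factor lost at each level accumulates to only a power of $\log n$.

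The queries are protected by a different property: at every level, the odds that a given individual is selected are at most $3\eta$, whoever else is selected.
\citet{HRU13} also protect queries by limiting the weight of each one.

\begin{lem}\label{lem:select}
Under Condition~\ref{cond}, Mechanism~\ref{mech:select} has the following properties.
\begin{enumerate}
\item If two inputs differ only in the record $X_i$, the query $q_i$ and whether $i\in J$, then the two laws of $A\setminus\{i\}$ are $(15\cdot5^{\bar S}\eta,0)$-close.
\item With probability at least $1-n^{-36}$, every $j\in A$ has $\phi(q_j;\bX)>(l-1)\tau$.
\item If at least $t/2$ members of $J$ have $\phi(q_j;\bX)\geq l\tau$, then $\E|A|\geq\eta t/12$.
\end{enumerate}
\end{lem}

One selection finds a fraction of order $\eta$ of the high scores, at a privacy cost of order $\eta$, up to logarithms.
About $1/\eta$ selections are then needed, and by Lemma~\ref{lem:comp} they cost about $\sqrt\eta$ in total.
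This is the only place in which $\delta>0$ is used.

\begin{mech}[Marking]\label{mech:mark}
Initially no one is marked.
For $l=1,\ldots,I$, repeat the following $R=\lceil96\eta^{-1}\log n\rceil$ times: run Mechanism~\ref{mech:select} with $t=n2^{1-l}$ and with $J$ the set of unmarked individuals, and mark those who are selected.
\end{mech}

\begin{theorem}\label{thm:general}
Suppose that Condition~\ref{cond} holds.
For every dataset and all queries, with probability at least $1-n^{-2}$, every individual marked by Mechanism~\ref{mech:mark} has $\phi(q_j;\bX)>0$, and every other individual has
$$\phi(q_j;\bX)<I\tau\leq16IKM^2(\eta n)^{-1/p}.$$
Furthermore, $I$ successive runs are together $(\epsilon,\delta)$-jointly differentially private, provided that each individual's query is a function of their own record and their own previous outputs.
\end{theorem}

It remains to specify the scores for depth.
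A query is a pair $q=(x,\theta)\in\rdd\times(0,1)$.
For $\HD$, $\SMD$ and $\IRW$ we take $\phi(q;\bY)=\theta-\D(x;F_{\bY})$.
In the case of $\IRW$, we first replace $\nu$ by a fixed distribution on at most $n^C$ directions, chosen so that no sample depth changes by more than $1/n$.
For $\PD$ we take
\begin{equation}\label{eq:pdscore}
\phi(q;\bY)=\sup\,\min\left\{\tfrac14-F_{\bY}\{u^\top z<a_1\},\ F_{\bY}\{u^\top z\leq a_2\}-\tfrac12,\ F_{\bY}\{u^\top z\leq a_3\}-\tfrac34\right\},
\end{equation}
where the supremum is over $u\in S^{d-1}$ and $a\in\re^3$ with $u^\top x-a_2>(1/\theta-1)(a_3-a_1)$.
This score measures, on the probability scale, the margin by which $\PD(x;F_{\bY})<\theta$.

\begin{lem}\label{lem:cover}
The four scores satisfy Condition~\ref{cond} with $p=2d/(d+1)$, $K=C\sqrt{\log n}$ and $L=C\log n$.
\end{lem}

\begin{mech}[Sample depth values]\label{mech:depth}
Each individual starts with the interval $[0,1]$.
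Repeat the following $I$ times.
Run Mechanism~\ref{mech:mark} with $q_j=(X_j,\theta_j)$, where $\theta_j$ is the midpoint of the $j$th interval.
Marked individuals keep the lower half of their interval, and the others keep the upper half.
The output $\tD_j$ is the right endpoint of the final interval.
\end{mech}

This is the mechanism of Theorem~\ref{thm:main}.

\section{The Cost of Joint Privacy}
We now turn to lower bounds.
Define the minimax error for halfspace depth by
$$\mathcal R_n(\epsilon,\delta)=\inf\ \sup_{\bX\in(\rdd)^n}\E\max_i|\tD_i-\HD(X_i;F_n)|,$$
where the infimum is over all $(\epsilon,\delta)$-jointly differentially private mechanisms.

\begin{theorem}\label{thm:lower}
Let $d\geq3$ and $\epsilon>0$.
There is $c_{d,\epsilon}>0$ such that, for all large $n$ and all $\delta\leq1/4$,
$$\mathcal R_n(\epsilon,\delta)\geq c_{d,\epsilon}\,n^{-\frac{d+1}{2d}}(\log n)^{-(d+1)}.$$
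\end{theorem}

Together with Theorem~\ref{thm:main}, this determines $\mathcal R_n(\epsilon,n^{-k})$ up to logarithmic factors, for all fixed $\epsilon,k>0$ and $d\geq3$.
The proof shows that the depth values of most of the sample determine the halfspace counts of the remainder.
It then uses a reconstruction argument, in the tradition of \citet{DN03} and \citet{MN12}, based on the Fourier method of discrepancy theory \citep{BC87}.

Pure privacy behaves very differently.

\begin{theorem}\label{thm:pure}
Let $d\geq2$ and $\epsilon>0$.
If $n\geq100e^\epsilon$, then every $(\epsilon,0)$-jointly differentially private mechanism satisfies
$$\sup_{\bX}\ \frac1n\sum_{i=1}^n\E|\tD_i-\HD(X_i;F_n)|\geq\frac{e^{-\epsilon}}{400}.$$
Conversely, $\limsup_{n\to\infty}\mathcal R_n(\epsilon,0)\leq9e^{-\epsilon}$.
\end{theorem}

For the lower bound, we place points in the plane one at a time, in such a way that the later points can give the current one any of a large number of depths.
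The argument combines packing \citep{HT10} with the trees of \citet{L88}.
The upper bound uses small approximating datasets, as in \citet{BLR13}.
It also uses the observation of \citet{BNS15} that one additional point splits each pattern of values into boundedly many patterns.

\section{Concluding Remarks}
We have shown that the entire vector of sample depth values can be made jointly private at a cost which is negligible next to the sampling error, with no assumptions on the data for halfspace, simplicial and IRW depth.
For halfspace depth with $d\geq3$, the optimal exponent is the same as that for counting public points in halfspaces.
Under pure privacy, by contrast, even consistency fails.

Several questions remain.
Our mechanisms are information-theoretic: we do not know how to evaluate the envelopes in polynomial time, and the constants and logarithmic factors are too large for practical use.
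We have not determined the optimal dependence on $\epsilon$ and $\delta$.
We also do not know the optimal exponent for halfspace depth in the plane, or for the other three depth functions.

\section{Proofs}
We use three known results.
Let $\mathcal C$ be the class of intersections of at most $2^d+2d$ open or closed halfspaces in $\rdd$.
Any $N$ members of $\mathcal C$ cut $\rdd$ into $O(N^d)$ pieces, so its dual shatter function has exponent $d$.
The approximation theorem of \citet{MWW93} for such classes gives the first result.

\begin{fact}\label{fact:approx}
If $P$ is uniform on a finite multiset in $\rdd$ and $m\geq1$, then there is a $P'$, uniform on at most $m$ of its elements, with
$\sup_{B\in\mathcal C}|P(B)-P'(B)|\leq Cm^{-(d+1)/(2d)}\sqrt{\log(2m)}$.
\end{fact}

\begin{fact}\label{fact:signs}
Consider $N\geq2$ real polynomials of degree at most $g$ in $(w,v)\in\re^a\times\re^b$, with $a\geq1$.
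Let $\Sigma(w)$ be the set of sign vectors which they take as $v$ varies.
Then $\Sigma(w)$ takes at most $N^{C'a}$ values, where $C'$ depends only on $g$ and $b$.
\end{fact}

Indeed, eliminating $v$ by cylindrical decomposition produces $N^{O(1)}$ polynomials in $w$ of bounded degree, such that $\Sigma$ is constant on each connected set on which their signs are constant \citep[Sections 5.1 and 11.1]{BPR06}.
The number of connected components of their sign conditions is $N^{O(a)}$ \citep{PR93}.
The third result is the relative Vapnik--Chervonenkis inequality \citep[Theorem 5.1]{BBL05}.

\begin{fact}\label{fact:vc}
Let $\Lambda$ be the counting measure of $N\leq n$ independent points with law $\mu$.
With probability at least $1-1/n$, every $B\in\mathcal C$ satisfies $|\Lambda(B)-N\mu(B)|\leq C(\sqrt{N\mu(B)\log n}+\log n)$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:publish}]
Let two datasets differ in position $i$.
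Replacing the $i$th pair by a fixed pair changes the probability of any event for $\widetilde T$ by a factor of at most $e^{\epsilon'}$.
After this replacement, the output is the same randomized function of $(\tD_j)_{j\neq i}$ under both datasets.
Apply joint privacy, and then restore the $i$th pair at the cost of another factor $e^{\epsilon'}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
\emph{The sequence $b_s$.}
Since $T\leq\lceil\eta n\rceil$, the choice of $\beta$ gives $b_1=M(MT/\beta)^p\leq T/2$.
The ratios $r_s=b_{s+1}/b_s$ satisfy $r_0\leq1/2$ and $r_{s+1}=r_s^p$, so $r_s\leq2^{-p^s}$ and $S$ is finite.
If $S\geq1$, then $b_{S-1}>\beta$, so $b_S>M$ and $r_{S-1}>M/b_0\geq1/n$.
Hence $p^{S-1}\leq\log_2n$.
In all cases,
\begin{equation}\label{eq:bs}
S+1\leq\bar S,\qquad b_S\geq M,\qquad b_1+\cdots+b_S\leq T.
\end{equation}
If $T=1$, then $b_0=M\leq\beta$ and $S=0$.

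\emph{Dependence on the data.}
By the triangle inequality, $W^s_{\bY}\leq e^{\lambda_sd_H(\bY,\bY')}W^s_{\bY'}$.
Also, $|c_{\bY}(A)-c_{\bY'}(A)|\leq\rho(\bY,\bY')/\tau$.
Normalization doubles the exponents, so for $0\leq s\leq S$,
\begin{equation}\label{eq:stable}
Q^s_{\bY}(A)\leq Q^s_{\bY'}(A)\exp\left(2\lambda_sd_H(\bY,\bY')+4b_s\rho(\bY,\bY')/\tau\right).
\end{equation}
Recall that $4K/(n\tau)=\eta/\beta$ and $b_S\leq\beta$.
By Condition~\ref{cond}(a), changing one record while keeping $J$ and the queries fixed changes $Q^S$ by a factor of at most $\exp(2\lambda_S+\eta)\leq\exp(3\cdot5^S\eta)$.

\emph{Dependence on a query.}
Let $i\in J$.
If $i\notin A$ and $|A|<T$, then $c_{\bY}(A\cup\{i\})\geq c_{\bY}(A)$, so $Q^0_{\bY}(A\cup\{i\})\leq\eta Q^0_{\bY}(A)$ for all $\bY$.
An inequality of this form is preserved by taking the envelope and by normalizing.
Multiplying by $\exp(-b_s\ell_{\bY})$ increases its constant by a factor of at most $e^{b_s/T}$.
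By \eqref{eq:bs},
\begin{equation}\label{eq:odds}
Q^s_{\bY}(A\cup\{i\})\leq3\eta\,Q^s_{\bY}(A)\qquad\text{for all $\bY$ and $s\leq S$.}
\end{equation}

Let $\bar Q^s_{\bY}$ be the laws constructed from $J\setminus\{i\}$; they do not involve $q_i$.
Let $\gamma_s$ be the supremum of $|\log(Q^s_{\bY}(A)/\bar Q^s_{\bY}(A))|$ over all $\bY$ and all $A$ not containing $i$, and put $\gamma_{-1}=0$.
On such sets, the unnormalized weights at level $s$ agree up to a factor $e^{\gamma_{s-1}}$.
By \eqref{eq:odds}, the sets containing $i$ increase the normalizing constant by a factor of at most $1+3\eta$.
Thus $\gamma_s\leq2\gamma_{s-1}+3\eta$, and $\gamma_S\leq3\eta(2^{S+1}-1)$.
Using \eqref{eq:odds} once more, the law of $A\setminus\{i\}$ under $Q^S_{\bX}$ is $(6\cdot2^S\eta,0)$-close to $\bar Q^S_{\bX}$.
If $i\notin J$, these two laws are equal.

To compare the two inputs of part 1, remove $i$ from $J$, change the record, and then restore $i$ if necessary.
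The total exponent is at most $12\cdot2^S\eta+3\cdot5^S\eta\leq15\cdot5^{\bar S}\eta$, which proves part 1.

\emph{The mass of the envelope.}
Fix $s<S$, so that $b_s>\beta$, and let $m=\lceil(b_s/\beta)^p\rceil$.
Partition the ball of radius $k$ about $\bX$ as in Condition~\ref{cond}(b).
For $\bY,\bY'$ in the same class, $d_H(\bY,\bY')\leq2k$, and the exponent in \eqref{eq:stable} is at most
$$4\lambda_sk+\eta k(b_s/\beta)m^{-1/p}\leq5\lambda_sk=\lambda_{s+1}k.$$
Choosing one representative from each class, we obtain
$$\sum_A\ \sup_{\bY\colon d_H(\bX,\bY)\leq k}Q^s_{\bY}(A)\leq e^{Lm+\lambda_{s+1}k}.$$
Multiply by $e^{-\lambda_{s+1}k}$ and sum over $k=0,\ldots,n$.
This gives
\begin{equation}\label{eq:mass}
\sum_AW^{s+1}_{\bX}(A)\leq(n+1)e^{Lm}=:e^{H_s},\qquad H_s+1\leq L(m+1)\leq3L(b_s/\beta)^p=\frac{b_{s+1}}{24\bar S}.
\end{equation}

\emph{Accuracy.}
Let $\E_s$ denote expectation under $Q^s_{\bX}$, and let $\mu_s=\E_s\ell_{\bX}(A)$.
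Since $W^{s+1}_{\bX}\geq Q^s_{\bX}$, Jensen's inequality shows that the normalizing constant of $Q^{s+1}_{\bX}$ is at least $\exp(-b_{s+1}\mu_s)$.
With \eqref{eq:mass}, this gives
\begin{equation}\label{eq:tail}
Q^{s+1}_{\bX}\{\ell_{\bX}(A)\geq\mu_s+z\}\leq\exp(H_s-b_{s+1}z),\qquad z\geq0.
\end{equation}
Integrating the tail, $\mu_{s+1}\leq\mu_s+(H_s+1)/b_{s+1}\leq\mu_s+1/(24\bar S)$.

At level zero the empty set has weight one, and there are at most $(n+1)^T$ sets.
Therefore
\begin{equation}\label{eq:tail0}
Q^0_{\bX}\{2c_{\bX}(A)\geq z\}\leq(n+1)^Te^{-MTz},
\end{equation}
and $\E_0[2c_{\bX}(A)]\leq L/M\leq1/(24\bar S)$.
Since $S+1\leq\bar S$, it follows that
\begin{equation}\label{eq:mean}
\mu_s\leq\frac1{24}-\frac{\E_0|A|}T\qquad\text{for all }s\leq S.
\end{equation}

The event in part 2 fails exactly when $c_{\bX}(A)=1$, and in that case $\ell_{\bX}(A)\geq1$.
If $S=0$, this has probability at most $e^{-M}$ by \eqref{eq:tail0}.
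If $S\geq1$, then \eqref{eq:mass}, \eqref{eq:tail} and \eqref{eq:mean} bound its probability by $e^{-b_S/2}\leq e^{-M/2}$.
As $M\geq72\log n$, part 2 follows.

For part 3, let $N\geq t/2$ be the number of $j\in J$ with $c_{\bX}(j)=0$.
Adding such a $j$ to a set does not change its cost, so
$$Q^0_{\bX}\{j\in A\}=\eta\,Q^0_{\bX}\{j\notin A,\ |A|<T\}\geq\eta\left(1-Q^0_{\bX}\{j\in A\}-\E_0|A|/T\right).$$
Summing over these $j$ gives
$$\E_0|A|\geq\frac{\eta N}{1+\eta+\eta N/T}\geq\frac{\min(\eta N,T)}3\geq\frac{\eta t}6.$$
This suffices if $S=0$.
If $S\geq1$, then $T\geq2$, and so $T\leq2\eta t$.
By \eqref{eq:mean}, $\E_S|A|\geq-T\mu_S\geq\eta t/6-T/24\geq\eta t/12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Consider phase $l$, with $t=n2^{1-l}$.
After $r$ selections in this phase, let $U_r$ and $N_r$ be the numbers of unmarked individuals with scores at least $(l-1)\tau$ and at least $l\tau$, respectively.
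Both are nonincreasing in $r$, and $N_r\leq U_r$.
Suppose that $U_0\leq t$, as is the case when $l=1$.

If $N_r>t/2$, then parts 2 and 3 of Lemma~\ref{lem:select} show that the conditional mean of $U_r-U_{r+1}$ is at least
$$\eta t/12-n^{-35}\geq\eta t/24\geq\eta U_r/24,$$
where we used $\eta\geq1/n$.
By induction, $\E[U_r;\,N_r>t/2]\leq(1-\eta/24)^rt$, and so
$$\Pr(N_R>t/2)\leq2e^{-\eta R/24}\leq2n^{-4}.$$
Outside this event, the supposition holds for the next phase.
After phase $I$, the number of unmarked individuals with score at least $I\tau$ is then at most $n2^{-I}<1$.
By part 2 of Lemma~\ref{lem:select}, the probability that anyone with a nonpositive score is marked is at most $IRn^{-36}\leq In^{-4}$.
The total probability of failure is at most $3In^{-4}\leq n^{-2}$.
The bound on $\tau$ follows from $\lceil\eta n\rceil\leq2\eta n$.

For privacy, fix two datasets which differ in position $i$.
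The outputs of the other individuals are determined by the sequence of sets $A\setminus\{i\}$, which has length $N=I^2R\leq470\eta^{-1}(\log n)^3$.
The past of this sequence determines the queries and marks of all $j\neq i$, in the same way under both datasets.
Given this past, the law of the next set is a mixture over the possible queries and marks of individual $i$.
By part 1 of Lemma~\ref{lem:select}, each component of one mixture is $(\epsilon_0,0)$-close to each component of the other, with $\epsilon_0=15\cdot5^{\bar S}\eta$.
The mixtures are therefore also $(\epsilon_0,0)$-close.
Since $8\cdot470\cdot225<10^6$, the choice of $\eta$ gives $8N\epsilon_0^2\log(1/\delta)\leq\epsilon^2$, and Lemma~\ref{lem:comp} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We first justify the choice of directions for $\IRW$.
Given $x$ and $\bY$, the integrand lies in $[0,1]$ and is constant on each of the $O(n^d)$ faces of the arrangement of the hyperplanes $\{u\colon u^\top(Y_j-x)=0\}$.
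Each face is an intersection of at most $2n$ halfspaces, and such intersections have VC dimension $O(n\log n)$.
By the Vapnik--Chervonenkis theorem, some distribution on at most $n^C$ directions agrees with $\nu$ to within $cn^{-d-1}$ on all of them.
This distribution has the required property.

Each score is a function of $F_{\bY}$, and the same formula defines $\phi(q;\mu)$ for any finitely supported signed measure $\mu$.
If $\mu$ and $\mu'$ have total variation norm at most $3$, then
\begin{equation}\label{eq:lip}
|\phi(q;\mu)-\phi(q;\mu')|\leq C\sup_{B\in\mathcal C}|\mu(B)-\mu'(B)|.
\end{equation}
For $\HD$, $\IRW$ and \eqref{eq:pdscore}, this holds because the score is formed from masses of halfspaces by taking infima, suprema and averages.
For $\SMD$, replace the $d+1$ factors of the product measure one at a time.
Given $z_1,\ldots,z_d$, the set $\{z\colon x\in\conv(z,z_1,\ldots,z_d)\}$ is either $\rdd$ or the cone with apex $x$ generated by the vectors $x-z_1,\ldots,x-z_d$, and so it belongs to $\mathcal C$.
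Condition~\ref{cond}(a) follows from \eqref{eq:lip}.

For (b), let $k\geq1$ and first suppose that $m\leq n$.
If $d_H(\bX,\bY)\leq k$, then $F_{\bY}=F_{\bX}+(k/n)(P_1-P_2)$, where $P_1$ and $P_2$ are uniform on multisets of size $k$.
Take $P_1'$ and $P_2'$ from Fact~\ref{fact:approx}, and let
$$\mu_{\bY}=F_{\bX}+(k/n)(P_1'-P_2').$$
Classify $\bY$ according to the vector $(\phi(q_j;\mu_{\bY}))_{j\leq n}$.
By \eqref{eq:lip}, each class has $\rho$-diameter at most $C(k/n)m^{-(d+1)/(2d)}\sqrt{\log n}$.

It remains to count the vectors.
Fix the numbers of elements of $P_1'$ and $P_2'$, which can be done in $m^2$ ways.
The weights of $\mu_{\bY}$ are then fixed, and its atoms are described by a vector $w$ of at most $2md$ free coordinates.
We list polynomials in $(w,v)$, with $v=(u,a_1,a_2,a_3)$, for which $\Sigma(w)$ determines all $n$ scores.
Write $q_j=(x_j,\theta_j)$, and let $z$ range over the at most $3n$ atoms.
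\begin{itemize}
\item For $\HD$, take $\norm u^2-1$ and all $u^\top(z-x_j)$.
\item For $\IRW$, take all $u_0^\top(z-x_j)$, where $u_0$ ranges over the fixed directions.
\item For $\SMD$, take the polynomials in a quantifier-free description of $x_j\in\conv(z_0,\ldots,z_d)$, for each $j$ and each tuple of atoms.
By the Tarski--Seidenberg theorem, the size of this description depends only on $d$.
\item For $\PD$, take $\norm u^2-1$, all $u^\top z-a_i$ and all $u^\top x_j-a_2-(1/\theta_j-1)(a_3-a_1)$.
\end{itemize}
In each case there are at most $n^C$ polynomials, of degree at most $C$.
By Fact~\ref{fact:signs}, there are at most $m^2n^{Cm}\leq e^{Lm}$ classes.
Finally, if $m>n$, take $P_i'=P_i$.
The same count gives at most $e^{Ln}$ classes, each of diameter zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the constants of Lemma~\ref{lem:cover}.
Since $p\geq4/3$, we have $25^{\bar S}\leq C(\log n)^{12}$.
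If $\eta n<1$, then $\Delta_n\geq1$ and a constant output will do.
Otherwise, we use Mechanism~\ref{mech:depth}.
The scores which it evaluates take finitely many values and are semialgebraic in $(x,\bY)$.
By the Tarski--Seidenberg theorem the same is true of each $Q^s$, so the mechanism is measurable.
It is jointly private by Theorem~\ref{thm:general}.
Moreover,
$$I\tau\leq C(\log n)^{7/2}\bar S^2\left(\frac{(\log n)^{15}\log(1/\delta)}{\epsilon^2n}\right)^{1/p},$$
and $7/2+15/p<15$.
Thus $I\tau+2/n\leq\Delta_n$ if the constant in $\Delta_n$ is large enough.
With probability at least $1-In^{-2}\geq1-1/n$, all $I$ runs of Mechanism~\ref{mech:mark} are accurate, and we work on this event.

For the first three depths, a marked individual has depth below $\theta_j$ and an unmarked one has depth above $\theta_j-I\tau$.
The final interval has length at most $1/n$, so the error is at most $I\tau+1/n$.
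For $\IRW$, the change of $\nu$ adds at most $1/n$.

For $\PD$, put $x=X_j$, $\kappa=1/\theta_j-1$ and $\omega=\omega(\Delta_n)$, and assume that $\omega<\infty$.
If $j$ is marked, then some feasible $(u,a)$ makes all three terms in \eqref{eq:pdscore} positive.
This implies that $a_1\leq\xi_u(1/4)$, $a_2\geq\xi_u(1/2)$ and $a_3\geq\xi_u(3/4)$.
Hence $O(x)>\kappa$, that is, $\PD(x;F_n)<\theta_j$.

If $j$ is unmarked, then for every $u$ the choice
$$a=\left(\xi_u(1/4-\Delta_n),\ \xi_u(1/2+\Delta_n),\ \xi_u(3/4+\Delta_n)\right)$$
is infeasible, since it makes all three terms at least $\Delta_n$.
Therefore $u^\top x-\xi_u(1/2)\leq(\kappa(1+2\omega)+\omega)\iqr_u$.
Applying this to $u$ and $-u$ gives $1+O(x)\leq(1+\kappa)(1+2\omega)$, and so $\PD(x;F_n)\geq\theta_j-2\omega$.
Part 2 follows by bisection, as before.

Lastly, an invertible affine map induces a bijection of $(\rdd)^n$ which preserves $d_H$.
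When it is also applied to the query points, it preserves the scores for $\HD$, $\SMD$ and $\PD$.
It therefore preserves every law in Mechanism~\ref{mech:select}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
The condition on $\epsilon_n$ and $\delta_n$ gives $\Delta_n=o(n^{-1/2})$, which proves \eqref{eq:free} for the first three depths.
The argument for \eqref{eq:lip} also gives $\sup_x|\D(x;F_n)-\D(x;F)|\leq C\sup_{\mathcal C}|F_n-F|=O_p(n^{-1/2})$, because $\mathcal C$ is a VC class.
The Euclidean bound follows.

For $\PD$, the open slab between $\xi_u(\alpha-\Delta_n)$ and $\xi_u(\alpha+\Delta_n)$ has $F_n$-mass at most $2\Delta_n$.
By Fact~\ref{fact:vc}, with probability tending to one, all such slabs have $F$-mass at most $C\Delta_n$ and lie between the population $1/8$ and $7/8$ quantiles, and $\inf_u\iqr_u$ is bounded below.
The lower bound on the densities then gives $\omega(\Delta_n)=O_p(\Delta_n)$.
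\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\lfloor n/(\log n)^{2d+2}\rfloor$ and $r=(C_1\log n/n)^{1/d}$, with $C_1$ a large constant.
Define $h$ by $e^\epsilon m(4h)^d=1/4$, and note that $r(\log n)^2=o(h)$.
Let $\mu$ and $\mu_0$ be uniform on the balls of radii $1/2$ and $1$ about the origin.
Draw $X_1,\ldots,X_m$ from $\mu$ and $X_{m+1},\ldots,X_n$ from $\mu_0$, all independently.
Let $\Lambda$ and $\Lambda_0$ be the counting measures of the two groups, and write
$$nF_n=G+\zeta,\qquad G=\Lambda_0+m\mu,\qquad\zeta=\Lambda-m\mu.$$
We will locate most of the first group using only the records and outputs of the second.

Let $H(u,t)=\{z\colon u^\top z\geq t\}$.
For large $n$, the following two statements hold with probability at least $0.9$.
First, every point of norm at most $1/2$ is within $r$ of some $X_j$ with $j>m$.
Second, whenever $\norm{u-u'}+|t-t'|\leq w$,
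\begin{equation}\label{eq:wedge}
|\zeta(H(u,t))-\zeta(H(u',t'))|\leq C\left(\sqrt{mw\log n}+\log n\right),
\end{equation}
and the same holds for $\Lambda_0-(n-m)\mu_0$ with $n$ in place of $m$.
The first statement follows from a union bound over an $r/2$-net.
The second follows from Fact~\ref{fact:vc}, since the symmetric difference of the two halfspaces has measure at most $Cw$.

Let $E=c_0\sqrt{mh}$, with $c_0$ a small constant.
Suppose that the expected maximum error of a jointly private mechanism is at most $E/(10n)$ on every dataset.
With probability at least $0.8$, both statements above hold and all errors are at most $E/n$.
Call this event $\mathcal E$.

\emph{Step 1: depth values determine halfspace counts.}
For $u\in S^{d-1}$ and $0<t\leq1/2$, let $x=X_j$ be the point of the second group nearest to $tu$, and let $H_v=H(v,v^\top x)$.
Define
$$\widehat\zeta(u,t)=n\tD_j-\inf_{v\in S^{d-1}}G(H_v).$$
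We claim that on $\mathcal E$,
\begin{equation}\label{eq:claim}
|\widehat\zeta(u,t)-\zeta(H(u,t))|\leq E+C\sqrt{m\log n\,\min(1,r/t)}.
\end{equation}
Recall that $n\HD(x;F_n)=\inf_v(G+\zeta)(H_v)$.
If $t\leq2r$, the claim follows by applying \eqref{eq:wedge} to every $H_v$.

Otherwise $t/2\leq\norm x\leq3/4$, and $v_0=x/\norm x$ is within $2r/t$ of $u$.
If $\norm{v-v_0}=w$, then $v^\top x=\norm x(1-w^2/2)$.
By rotational symmetry, $\mu_0(H_v)-\mu_0(H_{v_0})\geq ctw^2$ and $\mu(H_v)\geq\mu(H_{v_0})$.
Under either $G$ or $G+\zeta$, the mass of $H_v$ therefore exceeds that of $H_{v_0}$ by at least
$$cntw^2-C\left(\sqrt{nw\log n}+\log n\right).$$
Since $d\geq3$, we have $r^3\geq\log n/n$, so this is positive when $w\geq C_2r/t$ for a large constant $C_2$.
Both infima can thus be restricted to $w\leq C_2r/t$.
For these $v$, the parameters of $H_v$ are within $Cr/t$ of $(u,t)$.
Now \eqref{eq:wedge} and $mr\geq\log n$ give \eqref{eq:claim}.

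\emph{Step 2: halfspace counts determine locations.}
Regard a signed measure as the function of $(u,t)$ which gives the mass of $H(u,t)$, and let $\norm\cdot_*$ be the $L^2$ norm on $S^{d-1}\times[0,1/2]$.
Integrating \eqref{eq:claim}, on $\mathcal E$ we have
$$\|\widehat\zeta-\zeta\|_*^2\leq C(E^2+mr(\log n)^2)=CE^2+o(mh).$$
Choose a counting measure $\widehat\Lambda$ of $m$ points in the ball of radius $1/2$ which minimizes $\|\widehat\Lambda-m\mu-\widehat\zeta\|_*$ to within $1$.
By continuity, it can be chosen measurably from a countable dense family.
On $\mathcal E$, the difference $\sigma=\Lambda-\widehat\Lambda$ satisfies $\norm\sigma_*^2\leq CE^2+o(mh)$.

The measure $\sigma$ has total mass zero, and $t\mapsto\sigma(H(u,t))$ has as its derivative the negative of the projection of $\sigma$ onto $u$.
Writing $\mathcal F$ for the Fourier transform, Plancherel's theorem and polar coordinates give
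$$\norm\sigma_*^2=c\int_{\rdd}|\mathcal F\sigma(y)|^2\norm y^{-d-1}dy.$$
Fix a smooth probability density $\psi$ supported in the unit ball, and let $\psi_h=h^{-d}\psi(\cdot/h)$.
Since $|\mathcal F\psi(hy)|^2\norm y^{d+1}\leq Ch^{-d-1}$, we obtain $\norm{\sigma*\psi_h}_2^2\leq Ch^{-d-1}\norm\sigma_*^2$.

Let $k$ be the number of $i\leq m$ for which $X_i$ is farther than $2h$ from every atom of $\widehat\Lambda$.
The function $\widehat\Lambda*\psi_h$ vanishes on the balls of radius $h$ about these points.
As $\psi\geq0$, it follows that $\norm{\sigma*\psi_h}_2^2\geq k\norm{\psi_h}_2^2=ckh^{-d}$.
Hence, on $\mathcal E$,
$$k\leq CE^2/h+o(m)\leq m/8,$$
provided that $c_0$ is small and $n$ is large.

\emph{Step 3: a contradiction.}
The expected fraction of the first group lying within $2h$ of an atom of $\widehat\Lambda$ is at least $0.8\cdot7/8=0.7$.
However, $\widehat\Lambda$ is a function of $(X_j,\tD_j)_{j>m}$.
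For $i\leq m$, replacing $X_i$ in the input by an independent copy makes $\widehat\Lambda$ independent of $X_i$.
By joint privacy, the probability that $X_i$ is within $2h$ of an atom is therefore at most $e^\epsilon m(4h)^d+\delta\leq1/2$.
This is a contradiction, so $\mathcal R_n(\epsilon,\delta)\geq E/(10n)$.
Finally, $E$ is a constant multiple of $m^{(d-1)/(2d)}\geq c\,n^{(d-1)/(2d)}(\log n)^{-(d+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
\emph{A tree of datasets.}
The halfspace depth of a point in a coplanar dataset equals its planar depth, so for the lower bound we take $d=2$.
Let $t=\lfloor n/3\rfloor$, and fix distinct \emph{anchors} $X_{t+1},\ldots,X_n$ on the segment $\{10\}\times[-1,1]$.
For each $k=(k_1,\ldots,k_t)$ with $k_j\in\{0,\ldots,t-j\}$, we construct a dataset $\bX^k$ such that, for $j\leq t$,
\begin{equation}\label{eq:tree}
n\HD(X_j;F_n)=h_j+k_j,\qquad\text{where $X_j$ and $h_j$ depend only on $k_1,\ldots,k_{j-1}$.}
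\end{equation}

Start with the open unit disc $B_1$.
Suppose that $X_1,\ldots,X_{j-1}$ and an open disc $B_j\subset B_1$ have been chosen, and let $P$ consist of these points and the anchors.
Choose $X_j\in B_j$ on no line through two points of $P$.
The lines joining $X_j$ to $P$ divide the directions at $X_j$ into open sectors.
For an angle $\varphi$ in a sector, let $N(\varphi)$ count the points of $P$ whose direction from $X_j$ lies in $(\varphi,\varphi+\pi)$.
This count is constant on each sector and changes by one between adjacent sectors.
Let
$$N_0=\min_\varphi N(\varphi),\qquad N_*(\alpha)=\min_{\alpha<\varphi<\alpha+\pi}N(\varphi).$$

If all $t-j$ later points lie in the sector containing $\alpha$, then
$$n\HD(X_j;F_n)=1+\min\{N_*(\alpha),\ N_0+t-j\}.$$
Indeed, it suffices to consider halfplanes whose boundary meets the data only at $X_j$.
If the boundary passes through the sector, it can be rotated within the sector to exclude all of the later points.
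Any other halfplane contains all of them or none.

The function $N_*$ changes by at most one between adjacent sectors, and it attains $N_0$.
Some halfplane contains no anchors, so $N_0\leq j-1$.
If the direction $\alpha+\pi$ has at least $t$ anchors on each side, then $N_*(\alpha)\geq t$, because a halfplane containing this direction contains all the anchors on one side of it.
Hence $N_*$ takes every value $N_0+k_j$ with $0\leq k_j\leq t-j$.
Let $B_{j+1}$ be an open disc in the intersection of $B_j$ with a sector on which it takes this value.
This gives \eqref{eq:tree}, with $h_j=1+N_0$.

\emph{The lower bound.}
Let $\bX^{k,j}$ be $\bX^k$ with the entries $j+1,\ldots,t$ moved to the origin; it depends only on $k_1,\ldots,k_{j-1}$.
For $a\geq1$, let
$$\Psi_j=\exp\Big(-\frac1a\sum_{i\leq j}|n\tD_i-h_i-k_i|\Big),\qquad Z_j=\sum_{k_1,\ldots,k_j}\E_{\bX^{k,j}}\Psi_j,\qquad Z_0=1.$$
For every real $y$, $\sum_{i\in\mathbb Z}e^{-|y-i|/a}\leq1+2a\leq3a$, so $\sum_{k_j}\Psi_j\leq3a\Psi_{j-1}$.
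The function $\Psi_{j-1}$ does not involve $\tD_j$, and $\bX^{k,j}$ differs from $\bX^{k,j-1}$ only in position $j$.
Pure joint privacy therefore gives $Z_j\leq3ae^\epsilon Z_{j-1}$.

Let $\bar{\mathcal R}$ be the supremum in the statement of the theorem.
There are $t!$ sequences $k$, and $\bX^{k,t}=\bX^k$, so Jensen's inequality gives
$$(t/e)^t\exp(-n^2\bar{\mathcal R}/a)\leq Z_t\leq(3ae^\epsilon)^t.$$
Take $a=te^{-\epsilon-2}/3$, which is at least $1$ because $t\geq n/4\geq25e^\epsilon$.
Then $\bar{\mathcal R}\geq at/n^2\geq e^{-\epsilon}/(48e^2)\geq e^{-\epsilon}/400$.

\emph{The upper bound.}
The claim is trivial for $\epsilon<2$, so let $b=\lfloor e^{\epsilon-1}\rfloor\geq2$.
For $z\in[0,1]$, let $\pi(y\mid z)=(1-(b-1)|y-z|)_+$, which is a probability mass function on the $b$ points $y=0,1/(b-1),\ldots,1$.
Let $\mathcal G$ be the set of halfspace depth functions of datasets with at most $\sqrt n$ points, and let $g_{\bX}=\HD(\cdot;F_{\bX})$.
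Draw the output $y=(y_1,\ldots,y_n)$ with probability proportional to
$$W_{\bX}(y)=\sup_{g\in\mathcal G}\ \exp\left(-\frac n4\norm{g-g_{\bX}}_\infty\right)\prod_{j=1}^n\pi(y_j\mid g(X_j)).$$
Fix $i$, let $V_{\bX}$ be the same supremum with the $i$th factor omitted, and let $v_{\bX}$ be the sum of $V_{\bX}$ over $(y_j)_{j\neq i}$.
Then $V_{\bX}\leq\sum_{y_i}W_{\bX}\leq bV_{\bX}$.

By Fact~\ref{fact:approx}, for large $n$ some $g\in\mathcal G$ is within $n^{-1/4}$ of $g_{\bX}$, so $v_{\bX}\geq\exp(-n^{3/4}/4)$.
As in the proof of Lemma~\ref{lem:cover}, the vector $(g(X_j))_{j\leq n}$ takes at most $n^{C\sqrt n}$ values.
The functions with $\norm{g-g_{\bX}}_\infty>n^{-1/8}$ therefore contribute at most $n^{C\sqrt n}\exp(-n^{7/8}/4)=o(v_{\bX})$ to $\sum_yW_{\bX}(y)$.
The others satisfy $\pi(y_i\mid g(X_i))\leq\pi(y_i\mid g_{\bX}(X_i))+bn^{-1/8}$, and contribute at most $(1+b^2n^{-1/8})v_{\bX}$.
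Thus $v_{\bX}\leq\sum_yW_{\bX}(y)\leq(1+o(1))v_{\bX}$, uniformly in $\bX$.

The probability of $(y_j)_{j\neq i}$ consequently lies between $(1-o(1))V_{\bX}/v_{\bX}$ and $bV_{\bX}/v_{\bX}$.
Changing $X_i$ changes $g_{\bX}$ by at most $1/n$, and so changes $V_{\bX}/v_{\bX}$ by a factor of at most $e^{1/2}$.
The likelihood ratio is at most $(1+o(1))be^{1/2}\leq e^\epsilon$ for large $n$.
Finally, an output with error greater than $1/(b-1)+n^{-1/8}$ receives weight only from functions with $\norm{g-g_{\bX}}_\infty>n^{-1/8}$, so such outputs have total probability $o(1)$.
Since $1/(b-1)\leq9e^{-\epsilon}$, the result follows.
\end{proof}

\end{document}
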